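\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A Short Proof of Polynomial Approximation Rates for\\ Deep Calibration of Stochastic Volatility Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
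\maketitle

\begin{abstract}
We give a short proof of a theorem of Biagini, Gonon and Walter on deep neural networks (DNNs) for stochastic volatility models with Lipschitz coefficients. It states that the price of an option on $d$ assets, as a function of the initial values and of the model and payoff parameters, can be approximated to accuracy $\varepsilon$ by a ReLU DNN whose size is polynomial in the dimension and in $\varepsilon^{-1}$. The proof rests on two elementary lemmas. The first controls the bias and the variance of a Monte Carlo Euler estimator by a single application of Gronwall's inequality. The second reduces the construction of the network to counting evaluations of the ReLU function. One growth hypothesis of the original theorem is not needed.
\end{abstract}

{\small\textbf{\textit{Keywords:}} deep calibration, stochastic volatility, ReLU network, expression rate, curse of dimensionality

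\textbf{\textit{MSC2020 classification:}} 60H35, 68T07, 91G60}

\section{Introduction}

In this paper, we give a simpler proof of the main result of Biagini, Gonon and Walter \cite[Theorem 2.1]{BGW}, which bounds the size of deep neural networks (DNNs) approximating option prices in Markovian stochastic volatility models. We obtain the full statement, including arbitrary stopping times, under slightly weaker hypotheses.

To fit a model to market quotes, one has to evaluate its pricing function at many parameter values. A common form of \textit{deep calibration} replaces this function by a DNN trained in advance, see \cite{BayerStemper,HMT}. The result of \cite{BGW} supports this practice by showing that accurate networks of moderate size exist.

More precisely, let $X$ be a vector of $d$ asset prices with variance process $V$, initial values $(x,v)$ and model parameter $\theta$. Given a payoff $\varphi_d$ with parameter $K$ and a stopping time $\tau$, the function of interest is $(x,v,\theta,K)\mapsto\E[\varphi_d(X_\tau,K)]$. Suppose that the coefficients are Lipschitz and that both they and the payoff admit DNN approximations of size polynomial in the dimension and the inverse accuracy. The theorem asserts that the pricing function then admits such approximations too, in a mean square sense.

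All proofs of this kind of result known to us, including the present one, fix a good realisation of a Monte Carlo estimator and show that it is a DNN. The sampling argument goes back to Maurey, see \cite[Lemma 1]{Barron}. It was applied to stochastic differential equations (SDEs) with affine coefficients in \cite{GHJW} and combined with the Euler scheme, for additive noise, in \cite{JSW}. We refer to \cite{GJS} for an abstract formulation. The closest predecessors of \cite{BGW} are \cite{RZ} and \cite{GS}, which allow nonlinear diffusion coefficients and, in the second case, jumps and parametric payoffs. The work in these proofs lies in two places, namely the dimension-explicit estimates for the scheme and the assembly of the network. We shorten both.

For the estimates, \cite{BGW} follows \cite{GS} and passes from the SDE to its Euler scheme and from there to an Euler scheme with DNN coefficients. This takes four moment bounds and four error bounds, each based on Doob's and Gronwall's inequalities. We use only the scheme with DNN coefficients. Our observation is that, with $N$ time steps, its squared integrand plus $N$ times the squared error in that integrand satisfies a closed Gronwall inequality. This one estimate replaces all eight. Since it concerns integrands, it applies at every stopping time without a maximal inequality.

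For the assembly, \cite{BGW} pads networks to a common depth, parallelises them and tracks their output layers through repeated compositions. We count only evaluations of the ReLU function, which simply add up, and arrange them in layers once, at the end. The lemma behind this is not new. It is a variant of the calculus for networks with skip connections in \cite[Section 2, in particular Lemma 2.11]{GKP}, and we include its proof. Describing ReLU networks by programs is also the approach of \cite{HS}. That skip connections ease the emulation of Euler schemes was observed in \cite{BS}, where residual networks are constructed for additive noise.

Section \ref{SecMain} introduces the model. The two lemmas are proved in Sections \ref{SecEuler} and \ref{SecCost}, and the theorem in Section \ref{SecPrice}. Appendix \ref{AppDNN} recalls what a DNN and its size are. We do not revisit the separate treatment of the Heston and rough Bergomi models in \cite[Sections 3 and 4]{BGW}.

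\section{Deep Calibration under Global Lipschitz Conditions}\label{SecMain}

Fix $T>0$ and $m,n\in\mathbb{N}$. For $d,r\in\mathbb{N}$ put $\bar d:=\max(d,r)$. On a filtered probability space $(\Omega,\mathcal{F},\mathbb{F},\mathbb{Q})$ satisfying the usual conditions, let $W$ and $B$ be $r$-dimensional standard $\mathbb{F}$-Brownian motions with constant cross-correlations. The model is
\begin{equation}\label{Model}
\begin{cases}
\diff X_t=\sigma^\theta(X_t,V_t)\diff W_t, & X_0=x\in\R^d,\\
\diff V_t=\bar\mu^\theta(V_t)\diff t+\bar\sigma^\theta(V_t)\diff B_t, & V_0=v\in\R^d,
\end{cases}
\end{equation}
where $\theta\in\Theta\subseteq\R^{md}$, the drift $\bar\mu^\theta$ takes values in $\R^d$, and $\sigma^\theta,\bar\sigma^\theta$ take values in $\R^{d\times r}$.

We write \eqref{Model} as one equation. Put $Z:=(X,V)$, $z:=(x,v)$, $S_t:=(W_t,t,B_t)$ and
\[
f(z,\theta):=\big(\sigma^\theta(x,v),\,\bar\mu^\theta(v),\,\bar\sigma^\theta(v)\big).
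\]
With the bilinear product $(H^1,H^2,H^3)\cdot(\Delta^1,\Delta^2,\Delta^3):=(H^1\Delta^1,\,H^2\Delta^2+H^3\Delta^3)\in\R^{2d}$, the model reads $Z_t=z+\int_0^t f(Z_s,\theta)\cdot\diff S_s$. For vectors, matrices and tuples of these, $\norm{\cdot}^2$ denotes the sum of the squares of all entries. By It\^o's isometry and the Cauchy--Schwarz inequality,
\begin{equation}\label{Ito}
\E\Big\lVert\int_0^T H_s\cdot\diff S_s\Big\rVert^2\le(1+T)\int_0^T\E\norm{H_s}^2\diff s
\end{equation}
for every progressively measurable $H$ for which the right-hand side is finite.

\begin{assumption}[Regularity of the Coefficients]\label{AssLip}
There are $L,K_1,K_2>0$, independent of $d,r,\theta$, such that for all $y,y'\in\R^{2d}$, $x,v\in\R^d$, $i\le d$ and $j\le r$,
\begin{gather*}
\norm{f(y,\theta)-f(y',\theta)}^2\le L\norm{y-y'}^2,\\
|\sigma^\theta_{i,j}(x,v)|^2\le K_1(1+\norm{x}^2+\norm{v}^2),\qquad
|\bar\mu^\theta_i(v)|^2+|\bar\sigma^\theta_{i,j}(v)|^2\le K_2(1+\norm{v}^2).
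\end{gather*}
\end{assumption}

The pair $(W,B)$ is a linear image of a standard Brownian motion. Hence the classical theorem on Lipschitz SDEs \cite[Theorems 5.2.5 and 5.2.9]{KS} gives a unique continuous adapted solution $Z$, and $\sup_{t\le T}\E\norm{Z_t}^2<\infty$. We use no quantitative form of this bound.

\subsection{Discrete-time approximation with DNN coefficients}\label{SecEuler}

\begin{assumption}[DNNs for the Coefficients]\label{AssCoeff}
There are $C\ge1$ and $p,q,l\ge0$, independent of $d,r$, with the following property. For every $\delta\in(0,1/2)$ there is a map $f_\delta=(\sigma_\delta,\bar\mu_\delta,\bar\sigma_\delta)$ on $\R^{2d}\times\R^{md}$ such that
\begin{enumerate}
\item[(i)] $\norm{f(y,\theta)-f_\delta(y,\theta)}^2\le C\bar d^p\delta^{2l+1}(1+\norm{y}^2+\norm{\theta}^2)$ for all $y\in\R^{2d}$ and $\theta\in\Theta$;
\item[(ii)] $\bar\mu_\delta$ and the columns of $\sigma_\delta$ and $\bar\sigma_\delta$ are DNNs whose sizes sum to at most $C\bar d^p\delta^{-q}$.
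\end{enumerate}
\end{assumption}

\begin{remark}
These are parts (i) and (iii) of \cite[Assumption 2.2]{BGW}, where $C$ may always be enlarged. Part (ii) there, a growth bound on the networks, is omitted. Two points of notation differ. In \cite{BGW} the errors of $\bar\mu_\delta$ and $\bar\sigma_\delta$ are printed at $x$ rather than $v$; applying that inequality at $(x,v)$ and at $(v,v)$ gives ours with $3C$. Also, the sum over the $r$ columns is printed with upper limit $d$; we read it as running over all columns, as it does in \cite[Lemma 3.2]{BGW}.
\end{remark}

From now on $a\lesssim b$ means $a\le cb$ for a constant $c$ depending only on $T,m,n,L,K_1,K_2,C,p,q,l$. We collect all inputs, including a payoff parameter $K\in\R^{nd}$, in one vector and set
\[
u:=(x,v,\theta,K),\qquad w:=\bar d^2+\norm{u}^2,\qquad A:=C\bar d^p.
\]
Given $N\in\mathbb{N}$, let $\delta:=1/(3AN)$ and $g:=f_\delta$. We suppress the argument $\theta$ when it is fixed. Since $A\delta^{2l+1}\le1/N$ and $\norm{f(y)}\le\norm{f(0)}+\sqrt L\norm{y}$ with $\norm{f(0)}^2\le(K_1+K_2)\bar d^2$, we have
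\begin{equation}\label{gBounds}
N\norm{f(y)-g(y)}^2\le w+\norm{y}^2,\qquad \norm{g(y)}^2\lesssim w+\norm{y}^2,\qquad y\in\R^{2d}.
\end{equation}
On the grid $t_k:=kT/N$ we define, for every $\omega\in\Omega$, the Euler scheme
\begin{equation}\label{Scheme}
Y_0:=z,\qquad Y_t:=Y_{t_k}+g(Y_{t_k})\cdot(S_t-S_{t_k}),\quad t\in(t_k,t_{k+1}].
\end{equation}
The next lemma bounds its second moment and its error together.

\begin{lemma}\label{LemEuler}
Under Assumptions \ref{AssLip} and \ref{AssCoeff}, every $[0,T]$-valued stopping time $\tau$ satisfies
\[
\E\norm{Y_\tau}^2+N\,\E\norm{Z_\tau-Y_\tau}^2\lesssim w.
\]
\end{lemma}

\begin{proof}
Let $\floor{t}$ be the last grid point not exceeding $t$. Put $P_t:=g(Y_{\floor{t}})$ and $R_t:=f(Z_t)-P_t$, so that $Y=z+\int P\cdot\diff S$ and $Z-Y=\int R\cdot\diff S$. Define
\[
G(t):=w+\int_0^t\E\big[\norm{P_s}^2+N\norm{R_s}^2\big]\diff s.
\]
By \eqref{Ito}, \eqref{gBounds} and induction on $k$, each $Y_{t_k}$ is square integrable, so $G(T)<\infty$. Applying \eqref{Ito} to $\mathbf{1}_{[0,\tau]}P$ and $\mathbf{1}_{[0,\tau]}R$ gives
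\begin{equation}\label{Stopped}
\E\norm{Y_\tau}^2+N\,\E\norm{Z_\tau-Y_\tau}^2\lesssim G(t)\qquad\text{for every stopping time }\tau\le t.
\end{equation}
It therefore suffices to show $G(T)\lesssim w$. By \eqref{gBounds} and \eqref{Stopped} at time $\floor{t}$, and then by \eqref{Ito} on the interval $[\floor{t},t]$ of length at most $T/N$,
\[
\E\norm{P_t}^2\lesssim w+\E\norm{Y_{\floor{t}}}^2\lesssim G(t),\qquad
N\,\E\norm{Y_t-Y_{\floor{t}}}^2\lesssim\E\norm{P_t}^2\lesssim G(t).
\]
Now write $R_t=[f(Z_t)-f(Y_t)]+[f(Y_t)-f(Y_{\floor{t}})]+[f(Y_{\floor{t}})-g(Y_{\floor{t}})]$. The Lipschitz condition and \eqref{gBounds}, followed by \eqref{Stopped} at time $t$ and the last display, yield
\[
N\,\E\norm{R_t}^2\lesssim N\,\E\norm{Z_t-Y_t}^2+N\,\E\norm{Y_t-Y_{\floor{t}}}^2+w+\E\norm{Y_{\floor{t}}}^2\lesssim G(t).
\]
Thus $G(t)\le w+c\int_0^tG(s)\diff s$ with $c\lesssim1$, and Gronwall's inequality gives $G(T)\le e^{cT}w$.
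\end{proof}

\subsection{DNN realisation of compositions}\label{SecCost}

Let $\varrho(a):=\max(a,0)$. We measure a function by the number of evaluations of $\varrho$ needed to compute it when affine operations are free.

\begin{definition}
For $F:\R^D\to\R^k$, let $\cost(F)$ be the least length $s\ge0$ of a list of functions $h_1,\dots,h_s:\R^D\to\R$ such that, for some affine maps $\alpha_1,\dots,\alpha_{s+1}$ and all $u\in\R^D$,
\[
h_i(u)=\varrho\big(\alpha_i(u,h_1(u),\dots,h_{i-1}(u))\big),\qquad F(u)=\alpha_{s+1}(u,h_1(u),\dots,h_s(u)).
\]
If there is no such list, then $\cost(F):=\infty$.
\end{definition}

\begin{lemma}\label{LemCost}
The cost has the following properties.
\begin{enumerate}
\item[(i)] Affine maps have cost $0$. The pair $u\mapsto(F_1(u),F_2(u))$ and the composition $F_2\circ F_1$, when defined, have cost at most $\cost(F_1)+\cost(F_2)$.
\item[(ii)] Every DNN $\psi$ satisfies $\cost(\psi)\le\size(\psi)$.
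\item[(iii)] Every $F:\R^D\to\R$ of cost $s<\infty$ is a DNN of size at most $3(s+2D)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For an affine map take the empty list. For a pair concatenate the two lists. For a composition do the same after substituting $F_1(u)$ for the input of the second list. This is allowed because $F_1(u)$ is affine in $u$ and the first list.

(ii) List the hidden neurons layer by layer. Omit those whose incoming weights and bias all vanish, since they are identically zero. Each remaining neuron has a non-zero parameter of its own.

(iii) Take as hidden layers the vectors
\[
\big(\varrho(u),\varrho(-u),h_1(u),\dots,h_i(u)\big),\qquad i=0,\dots,s.
\]
Their entries are non-negative, so each is copied to the next layer by a single weight $1$. Since $u=\varrho(u)-\varrho(-u)$, the one new entry of a layer, and finally the output $F(u)$, is obtained from the preceding layer with at most $s+2D$ weights and one bias. The $s+2$ affine maps of this DNN thus have at most $(s+2)\big(2(s+2D)+1\big)\le3(s+2D)^2$ non-zero parameters in total.
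\end{proof}

\subsection{DNN approximation of option prices}\label{SecPrice}

Let $\varphi_d:\R^d\times\R^{nd}\to\R$ be a payoff and $\mu^d$ a probability measure on $\R^d\times\R^d\times\Theta\times\R^{nd}$. The remaining hypothesis is \cite[Assumption 2.3]{BGW}.

\begin{assumption}[Payoff and Input Distribution]\label{AssPayoff}
With the constants of Assumption \ref{AssCoeff}, for all $d\in\mathbb{N}$ and $\varepsilon\in(0,1/2)$ there is a DNN $\phi_{\varepsilon,d}$ such that, for all $x,x'\in\R^d$ and $K,K'\in\R^{nd}$,
\begin{enumerate}
\item[(i)] $|\varphi_d(x,K)-\phi_{\varepsilon,d}(x,K)|\le Cd^p\varepsilon(1+\norm{x}+\norm{K})$;
\item[(ii)] $\size(\phi_{\varepsilon,d})\le Cd^p\varepsilon^{-q}$;
\item[(iii)] $|\phi_{\varepsilon,d}(x,K)-\phi_{\varepsilon,d}(x',K')|\le Cd^p\varepsilon^{-l}(\norm{x-x'}+\norm{K-K'})$.
\end{enumerate}
Moreover, $\int(1+\norm{u}^2)\,\mu^d(\diff u)\le Cd^p$.
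\end{assumption}

By (i) and (iii), $\varphi_d$ is continuous and grows at most linearly. For a fixed $[0,T]$-valued stopping time $\tau$, Lemma \ref{LemEuler} gives $\E\norm{Z_\tau}^2\lesssim w$. Hence the pricing function
\[
U^\tau_{d,r}(u):=\E[\varphi_d(X_\tau,K)],\qquad u=(x,v,\theta,K),
\]
is well defined. We can now prove \cite[Theorem 2.1]{BGW}.

\begin{theorem}\label{Main}
Let Assumptions \ref{AssLip}, \ref{AssCoeff} and \ref{AssPayoff} hold. There are $\mathfrak{C},\mathfrak{p},\mathfrak{q}>0$, depending only on $T,m,n$ and the constants in these assumptions, with the following property. For all $d,r\in\mathbb{N}$, every $[0,T]$-valued stopping time $\tau$ and every $\bar\varepsilon\in(0,1/2)$ there is a DNN $\Psi$ such that
\begin{enumerate}
\item[(i)] $\size(\Psi)\le\mathfrak{C}\,\bar d^{\mathfrak{p}}\,\bar\varepsilon^{-\mathfrak{q}}$;
\item[(ii)] $\displaystyle\Big(\int|U^\tau_{d,r}(u)-\Psi(u)|^2\,\mu^d(\diff u)\Big)^{1/2}<\bar\varepsilon$.
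\end{enumerate}
\end{theorem}

\begin{proof}
Write $U:=U^\tau_{d,r}$. Let $\varepsilon\in(0,1/2)$, to be chosen below, and run the scheme \eqref{Scheme} with $N:=\lceil\varepsilon^{-2l-2}\rceil$ steps. Denote the first $d$ coordinates of $Y$ by $\tilde X$ and set
\[
\xi(u,\omega):=\phi_{\varepsilon,d}\big(\tilde X_{\tau(\omega)}(\omega),K\big),\qquad
\Psi(u):=\frac1N\sum_{i=1}^N\xi(u,\omega_i),\qquad \omega_1,\dots,\omega_N\in\Omega.
\]
The function $\xi$ is continuous in $u$ and measurable in $\omega$, hence jointly measurable.

\textit{Step One: some choice of $\omega_1,\dots,\omega_N$ satisfies (ii).} For each $u$, Assumption \ref{AssPayoff}, Lemma \ref{LemEuler} and $\varepsilon^{-2l}/N\le\varepsilon^2$ give
\begin{align*}
|U(u)-\E\,\xi(u)|&\le A\varepsilon\,\E\big[1+\norm{Z_\tau}+\norm{K}\big]+A\varepsilon^{-l}\,\E\norm{Z_\tau-Y_\tau}\lesssim A\varepsilon\sqrt w,\\
\frac1N\Var\xi(u)&\le\frac1N\E|\xi(u)-\phi_{\varepsilon,d}(0,K)|^2\le\frac{A^2\varepsilon^{-2l}}{N}\,\E\norm{Y_\tau}^2\lesssim A^2\varepsilon^2w.
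\end{align*}
Letting $\varepsilon\to0$ in the first line shows in passing that $U$ is measurable. Draw $\omega_1,\dots,\omega_N$ independently from $\mathbb{Q}$. Since $\int w\diff\mu^d\le\bar d^2+A$, Tonelli's theorem yields
\[
\E_{\mathbb{Q}^{\otimes N}}\int|U-\Psi|^2\diff\mu^d=\int\Big(|U-\E\,\xi|^2+\frac1N\Var\xi\Big)\diff\mu^d\le c_0^2\,\bar d^{3p+2}\varepsilon^2
\]
for a constant $1\le c_0\lesssim1$. Take $\varepsilon:=\bar\varepsilon/(2c_0\bar d^{(3p+2)/2})$. The right-hand side is then $\bar\varepsilon^2/4$, so (ii) holds for at least one choice of $\omega_1,\dots,\omega_N$.

\textit{Step Two: every choice of $\omega_1,\dots,\omega_N$ satisfies (i).} Fix $\omega$. Then $\Delta_k:=(S_{t_{k+1}\wedge\tau}-S_{t_k\wedge\tau})(\omega)$ does not depend on $u$, and it vanishes if $t_k\ge\tau(\omega)$. By \eqref{Scheme}, applying the maps
\[
(y,\theta,K)\mapsto\big(y+g(y,\theta)\cdot\Delta_k,\ \theta,\ K\big),\qquad k=0,\dots,N-1,
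\]
in turn to $u$ produces $(Y_\tau(\omega),\theta,K)$. Each of them is affine in its input and the value of $g$. By Lemma \ref{LemCost}(i) and (ii) it has cost at most $A\delta^{-q}$, and $\phi_{\varepsilon,d}$ has cost at most $A\varepsilon^{-q}$. Adding over $N$ steps and $N$ samples, and using $\delta=1/(3AN)\le\varepsilon$, we get
\[
\cost(\Psi)\le N\big(NA\delta^{-q}+A\varepsilon^{-q}\big)\lesssim A^{q+1}N^{q+2}.
\]
Lemma \ref{LemCost}(iii) with $D=(2+m+n)d$ now shows that $\Psi$ is a DNN with $\size(\Psi)\lesssim\bar d^2A^{2q+2}N^{2q+4}$. As $N\le2\varepsilon^{-2l-2}$, this is (i) with
\[
\mathfrak{q}=4(l+1)(q+2),\qquad \mathfrak{p}=2+2p(q+1)+(3p+2)\mathfrak{q}/2.\qedhere
\]
\end{proof}

\begin{remark}
Like \cite[Theorem 2.1]{BGW}, Theorem \ref{Main} does not prescribe the exponents, and we have not optimised them. In particular, Lemma \ref{LemCost}(iii) squares the cost, whereas the layer-by-layer construction in \cite{BGW} has size linear in the number of steps and in the number of samples.
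\end{remark}

\begin{thebibliography}{99}

\bibitem{BS} J. Baggenstos and D. Salimova. Approximation properties of residual neural networks for Kolmogorov PDEs. arXiv:2111.00215, 2021.

\bibitem{Barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \textit{IEEE Trans. Inform. Theory} 39 (1993), 930--945.

\bibitem{BayerStemper} C. Bayer and B. Stemper. Deep calibration of rough stochastic volatility models. arXiv:1810.03399, 2018.

\bibitem{BGW} F. Biagini, L. Gonon and N. Walter. Approximation rates for deep calibration of (rough) stochastic volatility models. \textit{SIAM J. Financial Math.} 15 (2024), 734--784. Numbering refers to arXiv:2309.14784, September 2023.

\bibitem{GS} L. Gonon and C. Schwab. Deep ReLU neural networks overcome the curse of dimensionality for partial integrodifferential equations. \textit{Anal. Appl.} 21 (2023), 1--47.

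\bibitem{GHJW} P. Grohs, F. Hornung, A. Jentzen and P. von Wurstemberger. A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations. \textit{Mem. Amer. Math. Soc.} 284 (2023), no. 1410.

\bibitem{GJS} P. Grohs, A. Jentzen and D. Salimova. Deep neural network approximations for Monte Carlo algorithms. arXiv:1908.10828, 2019.

\bibitem{GKP} I. G\"uhring, G. Kutyniok and P. Petersen. Error bounds for approximations with deep ReLU neural networks in $W^{s,p}$ norms. \textit{Anal. Appl.} 18 (2020), 803--859. Numbering refers to arXiv:1902.07896.

\bibitem{HS} C. Hertrich and L. Sering. ReLU neural networks of polynomial size for exact maximum flow computation. arXiv:2102.06635, 2021.

\bibitem{HMT} B. Horvath, A. Muguruza and M. Tomas. Deep learning volatility: a deep neural network perspective on pricing and calibration in (rough) volatility models. \textit{Quant. Finance} 21 (2021), 11--27.

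\bibitem{JSW} A. Jentzen, D. Salimova and T. Welti. A proof that deep artificial neural networks overcome the curse of dimensionality in the numerical approximation of Kolmogorov partial differential equations with constant diffusion and nonlinear drift coefficients. \textit{Commun. Math. Sci.} 19 (2021), 1167--1205.

\bibitem{KS} I. Karatzas and S. E. Shreve. \textit{Brownian Motion and Stochastic Calculus}. 2nd ed., Springer, 1991.

\bibitem{RZ} C. Reisinger and Y. Zhang. Rectified deep neural networks overcome the curse of dimensionality for nonsmooth value functions in zero-sum games of nonlinear stiff systems. \textit{Anal. Appl.} 18 (2020), 951--999.

\end{thebibliography}

\appendix
\section{Appendix: Network Terminology}\label{AppDNN}

We use the same class of networks and the same notion of size as \cite[Appendix A.1]{BGW}. A DNN is a function given in the form
\[
\psi=\Lambda_J\circ\varrho\circ\Lambda_{J-1}\circ\dots\circ\varrho\circ\Lambda_1,\qquad \Lambda_j(y)=M_jy+b_j,
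\]
where $J\ge1$ and $\varrho(a)=\max(a,0)$ acts on each coordinate. In particular, only consecutive layers are connected. The vectors produced by the $J-1$ applications of $\varrho$ are the hidden layers, and their coordinates are the hidden neurons. The number of non-zero entries in all the weight matrices $M_j$ and bias vectors $b_j$ together is $\size(\psi)$.

\end{document}
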